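\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bs}{\mathbf{s}}
\newtheorem{defn}{Definition}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{ex}[defn]{Example}
\newtheorem{rmk}[defn]{Remark}

\begin{document}

\title[Optimal Lipschitz weighting]{Optimal Lipschitz weighting for complete invariants of periodic time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A weighting turns a compact set into a measure that reflects its shape and ignores how densely it was sampled.
Integrals against the maximum diversity weighting have been used as invariants of periodic time series, with an error bounded by the square root of the Hausdorff distance.
This article constructs a weighting of compact subsets of $\bR^d$ that determines the set, and whose integrals are Lipschitz in the Hausdorff distance for all test functions with H\"older gradient at once.
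The Lipschitz constant is $O(d)$ whatever the number of points, and the best possible constant on $n$-point sets is shown to have order $\min\{d,\log n\}$.
The required smoothness is also located: for $d\ge2$, a weighting that is Lipschitz for gradients with modulus of continuity $\log^{-\beta}(1/t)$ exists if and only if $\beta>1$.
As an application, we obtain invariants of periodic time series that need no segmentation, have error linear in the noise, and determine almost every signal up to a time shift.
\end{abstract}

\maketitle

\section{Introduction}

The magnitude \cite{Leinster} and the maximum diversity \cite{Meckes,LR} of a metric space measure size in a way that counts a tight cluster as roughly one point.
Each is the total mass of a distribution on the space, called a weighting.
B.~So \cite{So} turned weightings into a tool for signal analysis.
The time-delay embedding of a periodic signal is a closed curve.
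A long enough recording gives a finite set that is close to this curve in the Hausdorff distance $d_H$, although it visits some arcs more often than others.
The integral of a test function against a weighting of that set is therefore a feature that can be computed without locating the periods.

How good can such features be?
One would like their error to be proportional to the noise, and one would like them to lose no information.
For the maximum diversity weighting, the estimate in \cite{So} is of order $d_H^{1/2}$, and the support may omit part of the set.
For magnitude, continuity is now known at finite Euclidean sets \cite{Pendyala}, but it fails for compact sets in general \cite{GGL}.

Meanwhile, measures that depend only on shape have appeared in other fields.
The boundary measures of Chazal, Cohen-Steiner and M\'erigot \cite{CCM} are locally $\frac12$-H\"older from the Hausdorff to the Wasserstein distance.
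Clone-robust weights \cite{BW,BWW} control how individual weights react to near-duplicate points.
Ishiki \cite{Ishiki} assigns a measure of full support to every compact metric space in a continuous way.
The classical Lipschitz object is the Steiner point of a convex set, whose constant has the optimal order $\sqrt d$ \cite{PY}.
It can be adapted to any fixed finite list of test functions, but the construction and its constant then depend on the list.
We know of no earlier weighting that is Lipschitz for all $C^2$ test functions, uniformly in the number of points.

This article constructs such a weighting and shows that it is optimal.
The contributions are the following.
\begin{itemize}
\item Every nonempty compact $A\subset\bR^d$ receives a probability measure $\mu_A$ with support exactly $A$, compatibly with isometries, such that
\[
\Big|\int\varphi\,d\mu_A-\int\varphi\,d\mu_B\Big|\le C_\alpha\, d\,\|\varphi\|_{C^{1,\alpha}}\,d_H(A,B)
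\]
for every $\alpha\in(0,1]$.
For Fourier features the factor $d$ improves to $\sqrt d$.
This is the main result (Proposition \ref{prop:main}).
\item Both factors have the best possible order.
More precisely, the optimal constant for $C^{1,\alpha}$ test functions and sets of at most $n$ points has order $\min\{d,\log n\}$, even if negative weights are allowed (Propositions \ref{prop:main} and \ref{prop:dim}).
\item The same measure is Lipschitz for test functions whose gradient has modulus of continuity $\log^{-\beta}(1/t)$ with $\beta>1$.
For $\beta\le1$ and $d\ge2$, no weighting is (Proposition \ref{prop:smooth}).
\item For a periodic signal sampled at frequency $f$ with noise at most $\delta$, the resulting invariants have error $O(\delta+f^{-1})$, compared with $O((\delta+f^{-1})^{1/2})$ in \cite{So}.
Three delay coordinates determine almost every signal up to a time shift, in the absence of resonance and aliasing (Propositions \ref{prop:stable} and \ref{prop:complete}).
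\end{itemize}

Section \ref{sec:background} fixes definitions and shows that the maximum diversity weighting is not Lipschitz.
Section \ref{sec:main} contains the construction, Section \ref{sec:opt} the lower bounds, and Section \ref{sec:series} the application.
Two longer proofs are in the appendices.
Table \ref{tab} lists the recurring symbols.

\begin{table}[h]
\centering
\begin{tabular}{ccc}
\hline
symbol & name & reference\\ \hline\hline
$\nu_A$ & arbitrary normalized weighting & Definition \ref{def:w}\\ \hline
$\|\varphi\|_\beta$ & norm of a test function & Definition \ref{def:norm}\\ \hline
$r_k,\ T_k$ & scales and temperatures & equation \eqref{eq:par}\\ \hline
$\mu_A$ & cascade weighting & Definition \ref{def:mu}\\ \hline
$\Gamma(\bs)$ & delay curve & Section \ref{sec:series}\\ \hline
\end{tabular}
\caption{Recurring symbols.}\label{tab}
\end{table}

\section{Background on weightings}\label{sec:background}

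Let $\cC_d$ be the collection of nonempty compact subsets of $\bR^d$, with the distance
\[
d_H(A,B)=\max\Big\{\max_{a\in A}\operatorname{dist}(a,B),\ \max_{b\in B}\operatorname{dist}(b,A)\Big\}.
\]
The letters $C$ and $c$ denote positive constants that may change from line to line.
They are absolute unless a dependence is indicated.

\begin{defn}\label{def:w}
A \textbf{normalized weighting} on a family of sets in $\cC_d$ assigns to each member $A$ a signed measure $\nu_A$ on $A$ of total mass $1$.
\end{defn}

On finite sets, the weighting of magnitude theory divided by the magnitude is an example.
So is the maximum diversity weighting of \cite{So} divided by the maximum diversity.
The latter is the probability measure on $A$ that minimizes the positive definite energy $J(\nu)=\iint e^{-|x-y|}\,d\nu(x)\,d\nu(y)$.

\begin{defn}\label{def:norm}
For $\beta>0$ put $\omega_\beta(t)=\log^{-\beta}(e+1/t)$, with $\omega_\beta(0)=0$.
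For $\varphi\in C^1(\bR^d)$ put
\[
\|\varphi\|_\beta=\max\Big\{\sup|\varphi|,\ \sup|\nabla\varphi|,\ \sup_{x\ne y}\frac{|\nabla\varphi(x)-\nabla\varphi(y)|}{\omega_\beta(|x-y|)}\Big\}.
\]
We call $\varphi$ a \textbf{ridge function} if $\varphi(x)$ depends only on $\langle u,x\rangle$ for some unit vector $u$.
\end{defn}

The function $\omega_\beta$ is increasing, and
\begin{equation}\label{eq:omega}
\omega_\beta(\lambda t)\le(1+\log\lambda)^\beta\,\omega_\beta(t)\le C_\beta\,\lambda\,\omega_\beta(t)\qquad(\lambda\ge1).
\end{equation}
The norm $\|\varphi\|_{C^{1,\alpha}}$ is defined with $t^\alpha$ in place of $\omega_\beta(t)$.
The norm $\|\varphi\|_{C^2}$ is defined with the supremum of the operator norm of the Hessian as the third entry.
Both dominate every $\|\varphi\|_\beta$, up to constants independent of $d$.

\begin{ex}\normalfont
The normalized maximum diversity weighting $\nu$ is not Lipschitz for $C^{1,\alpha}$ test functions when $\alpha<1$, even at a circle.
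Let $A$ be the unit circle, let $P$ consist of the $n$ points with radius $1+\epsilon$ and polar angles $2\pi j/n$, and let $B=A\cup P$.
By symmetry $\nu_A$ is uniform.

Let $\lambda$ be the uniform probability measure on the circle of radius $1+\epsilon$.
Its potential $\int e^{-|x-y|}d\lambda(y)$ equals $J(\lambda)$ on $P$.
By dominated convergence, its value on $A$ is
\[
J(\lambda)+\frac{\epsilon}{2\pi}\int_0^{2\pi}\sin(\theta/2)\,e^{-2\sin(\theta/2)}\,d\theta+o(\epsilon).
\]
Thus $J(\nu_B-\lambda)\ge0$ gives $J(\nu_B)\ge J(\lambda)+c\,\epsilon\,\nu_B(A)$.
By the trapezoidal rule, the uniform measure on $P$ has energy at most $J(\lambda)+Cn^{-2}$.
Hence $\nu_B(A)\le\frac14$ if $\epsilon$ is a large fixed multiple of $n^{-2}$.

The function $n^{-1-\alpha}\cos n\theta$, cut off to a fixed annulus, is bounded in $C^{1,\alpha}$.
Its integrals against $\nu_A$ and $\nu_B$ differ by at least $\frac12n^{-1-\alpha}$, which has the order of $d_H(A,B)^{(1+\alpha)/2}$.
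\end{ex}

\section{Lipschitz continuity of cascade weighting}\label{sec:main}

We select a random point of $A$ through a sequence of increasingly accurate observations of it.
At each scale the alternatives are weighed at a certain temperature.
The temperatures tend to zero, which makes the multiplicity of a point irrelevant.

The recursion has the form of the one for Ruelle cascades in spin glass theory, where differentiation rules like \eqref{eq:diff} are standard \cite{Panchenko}.
A single step of it, applied to a maximum, gives the logarithm of the Wills functional \cite{Hadwiger,Mourtada}.
The use of successive noisy observations follows the spirit of stochastic localization \cite{Eldan}.
Everything we need is proved below.

\subsection{Finite subset case}

Fix an integer $q\ge0$.
For $k\ge0$ put $\theta_k=\big(\sqrt{k+10}\,\log(k+10)\big)^{-1}$ and
\begin{equation}\label{eq:par}
r_k=2^{-k},\quad \sigma_k=\theta_k+\theta_{|k-q|},\quad T_k=\sigma_kr_k,\quad w_k=\frac{\sigma_k}{r_k},\quad S_k=\sum_{j<k}w_j .
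\end{equation}
Note that $T_k=w_kr_k^2$.
Consecutive $\sigma_k$ differ by a factor of at most $1.1$, and $\sum\theta_k^2<\infty$.
Hence
\begin{equation}\label{eq:par2}
T_{k+1}\le0.55\,T_k,\qquad w_k/3\le S_k\le2w_k\ \ (k\ge1),\qquad \sum_k\sigma_k^2\le C .
\end{equation}

Let $a_1,\dots,a_n\in\bR^d$ be a list of points, with repetitions allowed.
Let $\zeta\in\bR^n$ be an auxiliary parameter and $N\ge1$ a depth.
For $z_0,\dots,z_{N-1}\in\bR^d$ define
\[
\ell_k(i)=\zeta_i-\frac12\sum_{j<k}w_j|z_j-a_i|^2\qquad(0\le k\le N).
\]
Define functions $F_k$ of $z_0,\dots,z_{k-1}$ by the backward recursion
\begin{equation}\label{eq:rec}
F_N=T_N\log\sum_ie^{\ell_N(i)/T_N},\qquad
F_k=T_k\log\int_{\bR^d}e^{F_{k+1}/T_k}\frac{dz_k}{(2\pi r_k^2)^{d/2}} .
\end{equation}
The second operation sends $\ell_{k+1}(i)$ to $\ell_k(i)$.
Since $T\log\sum_ie^{y_i/T}$ is nondecreasing in $T$, backward induction gives
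\begin{equation}\label{eq:sandwich}
\max_i\ell_k(i)\le F_k\le T_k\log\sum_ie^{\ell_k(i)/T_k}\le\max_i\ell_k(i)+T_k\log n .
\end{equation}

Now draw $z_0,\dots,z_{N-1}$ in turn, giving $z_k$ the conditional density
\[
Q_k=(2\pi r_k^2)^{-d/2}\,e^{(F_{k+1}-F_k)/T_k}.
\]
Then draw an index $I$ with conditional probabilities $e^{(\ell_N(i)-F_N)/T_N}$.
Put $X=a_I$ and $F_{N+1}=\ell=\ell_N(I)$.
Let $\cF_k$ be generated by $z_0,\dots,z_{k-1}$ for $k\le N$, and let $\cF_{N+1}$ include $I$ as well.
We write $\bE_k$ for the expectation given $\cF_k$, and $\Delta_k=\bE_{k+1}-\bE_k$.

Let $\partial$ and $\partial'$ be derivatives with respect to the list, to $\zeta$, or to $z_0,\dots,z_{k-1}$.
One step of \eqref{eq:rec} gives $\partial F_k=\bE_k\partial F_{k+1}$.
A second derivative adds $T_k^{-1}$ times the conditional covariance of $\partial F_{k+1}$ and $\partial'F_{k+1}$.
Therefore
\begin{equation}\label{eq:diff}
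\partial F_k=\bE_k\,\partial\ell,\qquad
\partial'\partial F_k=\bE_k\Big[\partial'\partial\ell+\sum_{j=k}^NT_j^{-1}\,\Delta_j(\partial\ell)\,\partial'\ell\Big].
\end{equation}
By \eqref{eq:sandwich}, $Q_k$ is at most the sum of the Gaussian densities with means $a_i$ and covariance $r_k^2\,\mathrm{Id}$.
All derivatives involved grow at most polynomially.
This justifies the differentiation here and the integration by parts below.

\begin{lem}\label{lem:loc}
For every list, every $\zeta$ and $N$, and every $h\in\bR^d$, the following hold.
\begin{enumerate}
\item For $k<N$ we have $\bE_k\,e^{\langle h,z_k-X\rangle}\le e^{r_k^2|h|^2/2}$.
In particular $\bE_k\langle h,z_k-X\rangle^2\le r_k^2|h|^2$.
\item The vector $p=\sum_{k<N}w_k(z_k-X)$ satisfies $\bE\,e^{\langle h,p\rangle}\le e^{C|h|^2}$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) For $j>k$, let $Y_j$ be the change of $F_j$ when $z_k$ is replaced by $z_k-r_k^2h$.
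Then
\[
Y_{N+1}/T_k=\langle h,z_k-X\rangle-r_k^2|h|^2/2 .
\]
For $k<j\le N$, the recursion gives $\bE_je^{Y_{j+1}/T_j}=e^{Y_j/T_j}$.
Since $T_j\le T_k$, Jensen's inequality yields $\bE_je^{Y_{j+1}/T_k}\le e^{Y_j/T_k}$.
Finally $\bE_ke^{Y_{k+1}/T_k}=1$, by translation invariance of Lebesgue measure.
Together these give $\bE_ke^{Y_{N+1}/T_k}\le1$, which is the first claim.
The second follows by expanding at $h=0$.

(2) Put $y_k=z_k$ for $k<N$ and $y_N=X$.
Then $p=\sum_{k<N}S_{k+1}(y_k-y_{k+1})$.
The $k$th summand $p_k$ is $\cF_{k+2}$-measurable.
By (1), the Cauchy--Schwarz inequality and $S_{k+1}r_k\le3\sigma_k$, it satisfies $\bE_ke^{\langle h,p_k\rangle}\le e^{C\sigma_k^2|h|^2}$.
Successive conditioning and \eqref{eq:par2} give the claim for the sum over even $k$ and for the sum over odd $k$.
The Cauchy--Schwarz inequality combines the two.
\end{proof}

\begin{lem}\label{lem:limit}
Let $\zeta=0$.
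As $N\to\infty$, the law of $X$ converges to a probability measure that depends only on $q$ and the set $\{a_1,\dots,a_n\}$.
\end{lem}

\begin{proof}
Fix a bounded Lipschitz function $\varphi$.
Let $f_N(t)$ be the value of $F_0$ at depth $N$ for $\zeta_i=t\varphi(a_i)$.
Let $g_N(t)$ be the value obtained when $F_N$ is replaced by $\max_i\ell_N(i)$.
Then $g_N$ depends on the list only through its set of points.
The recursion is monotone and commutes with adding constants, so \eqref{eq:sandwich} gives
\[
g_N\le f_{N'}\le g_N+T_N\log n\qquad(N'\ge N).
\]
Hence $f_N$ and $g_N$ converge to a common limit $f$.

For $j\ge1$, Lemma \ref{lem:loc} gives
\[
\|\Delta_j\varphi(X)\|_{L^2}\le\|\varphi(X)-\varphi(z_{j-1})\|_{L^2}\le\sqrt d\,r_{j-1}\operatorname{Lip}\varphi .
\]
By \eqref{eq:diff}, $f_N''=\sum_jT_j^{-1}\|\Delta_j\varphi(X)\|_{L^2}^2$.
Since $\sum_jr_j^2/T_j<\infty$, this is bounded by a constant $K$ independent of $N$ and $t$.
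Thus $|f_N'(0)-(f_N(t)-f_N(0))/t|\le K|t|$.
Letting $N\to\infty$ and then $t\to0$ shows that $f_N'(0)$ converges to $f'(0)$.
Finally $f_N'(0)=\bE\varphi(X)$ by \eqref{eq:diff}.
\end{proof}

\begin{defn}\label{def:mu}
The limit in Lemma \ref{lem:limit} is the \textbf{cascade weighting} $\mu_A$ of the finite set $A=\{a_1,\dots,a_n\}$, with parameter $q$.
\end{defn}

When the points move, every scale contributes to the motion of $\mu_A$.
The next lemma shows that these contributions have a bounded sum.
It uses two facts: the scales enter through orthogonal martingale differences, and the linear part of a test function can be summed over all finer scales exactly.

\begin{lem}\label{lem:der}
Let $\beta>1$, $\zeta=0$, $\min\{d,\log n\}\le2\cdot4^q$ and $\|\varphi\|_\beta\le1$.
Let $D$ be the derivative of $\bE\varphi(X)$ when each $a_i$ moves with a velocity $v_i$, where $|v_i|\le1$.
Then $|D|\le C_\beta4^q$ for every $N$.
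If $\varphi$ is a ridge function, then $|D|\le C_\beta2^q$.
\end{lem}

\begin{proof}
We use a standard subgaussian estimate.
If a random vector $g$ satisfies $\bE e^{\langle h,g\rangle}\le e^{C|h|^2}$ for all $h$, and $U$ consists of at most $n^2$ vectors in the unit ball, then
\begin{equation}\label{eq:max}
\Big\|\max_{u\in U}|\langle u,g\rangle|\Big\|_{L^4}\le C\sqrt{\min\{d,1+\log n\}}\le C2^q .
\end{equation}
The bound in $d$ comes from $|\langle u,g\rangle|\le|g|$, and the bound in $n$ from a union bound.

\emph{Step 1: the derivative.}
Let $\partial$ be the derivative along the given motion.
Put $V=v_I$ and $Z=\partial\ell=\langle V,p\rangle$.
By Lemma \ref{lem:loc}(2) and \eqref{eq:max},
\begin{equation}\label{eq:Z}
\sum_{j=0}^N\|\Delta_jZ\|_{L^2}^2\le\|Z\|_{L^2}^2\le C4^q .
\end{equation}
The probability that $I=i$ is the derivative of $F_0$ in $\zeta_i$.
So \eqref{eq:diff} gives
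\begin{equation}\label{eq:D}
D=\bE\langle\nabla\varphi(X),V\rangle+\sum_{j=0}^NT_j^{-1}\,\bE[(\Delta_jZ)\,\varphi(X)].
\end{equation}

\emph{Step 2: linear functions.}
For $k<N$ put $G_k=V+\sum_{j=k+1}^NT_j^{-1}(\Delta_jZ)X$.
We have $\nabla_{z_k}\ell=w_k(X-z_k)$ and $\nabla_{z_k}Z=w_kV$.
Also $\bE_{k+1}[(\Delta_jZ)z_k]=0$ for $j>k$.
Applying \eqref{eq:diff} to $F_{k+1}$, we get
\[
\nabla_{z_k}(\Delta_kZ)=w_k\,\bE_{k+1}G_k,\qquad
\nabla_{z_k}\log Q_k=-r_k^{-2}\,\bE_{k+1}(z_k-X).
\]
Integration by parts in $z_k$ now gives
\[
\bE_kG_k=T_k^{-1}\,\bE_k[(\Delta_kZ)(z_k-X)].
\]
By Lemma \ref{lem:loc}(1), every bounded $\cF_k$-measurable vector $\eta$ therefore satisfies
\begin{equation}\label{eq:lin}
|\bE\langle\eta,G_k\rangle|\le\sigma_k^{-1}\|\Delta_kZ\|_{L^2}\,\|\eta\|_{L^2}.
\end{equation}

\emph{Step 3: local approximation of $\varphi$.}
For general $\varphi$, put $m=q$ and $|x|_*=|x|$, and let $x_k$ be the first point of the list nearest to $z_k$.
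From $|z_k-x_k|\le|z_k-X|$ we get $|x_k-X|^2\le2\langle z_k-X,x_k-X\rangle$.
Apply \eqref{eq:max} to $(z_k-X)/r_k$ and the directions of the differences $a_i-a_j$.
This gives
\begin{equation}\label{eq:near}
\big\||x_k-X|_*\big\|_{L^4}\le C2^{m-k}\qquad(k<N).
\end{equation}
For a ridge function with direction $u$, put instead $m=0$, $|x|_*=|\langle u,x\rangle|$ and $x_k=z_k$.
Then \eqref{eq:near} follows from Lemma \ref{lem:loc}(1).

In both cases $x_k$ is $\cF_{k+1}$-measurable and $\sigma_k\ge\theta_{|k-m|}$.
Moreover $|\nabla\varphi(x)-\nabla\varphi(y)|\le\omega_\beta(|x-y|_*)$, and the first-order Taylor remainder between $x$ and $y$ is at most $|x-y|_*\,\omega_\beta(|x-y|_*)$.
Put $\epsilon_k=(1+|k-m|)^{-\beta}$.
By \eqref{eq:omega} and \eqref{eq:near},
\begin{equation}\label{eq:om4}
\big\|\omega_\beta(|x_k-X|_*)\big\|_{L^4}\le C_\beta\,\omega_\beta(2^{m-k})\le C_\beta\epsilon_k\qquad(m\le k<N).
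\end{equation}
Let $\xi_k=0$ for $k\le m$ and $\xi_k=\nabla\varphi(x_{k-1})$ for $k>m$.
The vector $\eta_k=\xi_k-\xi_{k-1}$ is $\cF_k$-measurable.
Let $R_j=\varphi(X)$ for $j\le m+1$, and
\[
R_j=\varphi(X)-\varphi(x_{j-2})-\langle\nabla\varphi(x_{j-2}),X-x_{j-2}\rangle\qquad(j\ge m+2).
\]
Then
\begin{equation}\label{eq:rem}
\|\eta_k\|_{L^2}\le C_\beta\epsilon_k,\qquad\|R_j\|_{L^2}\le C_\beta2^{m-j}\epsilon_j .
\end{equation}
For indices at least $m+2$, this follows from \eqref{eq:near} and \eqref{eq:om4}.
For smaller indices it follows from $|\varphi|\le1$ and $|\nabla\varphi|\le1$.

\emph{Step 4: summation.}
Exchanging the order of summation gives
\[
\sum_{k<N}\langle\eta_k,G_k\rangle=\langle\xi_{N-1},V\rangle+\sum_{j=0}^NT_j^{-1}(\Delta_jZ)\langle\xi_{j-1},X\rangle .
\]
The variable $\varphi(X)-\langle\xi_{j-1},X\rangle-R_j$ is $\cF_j$-measurable, so it is orthogonal to $\Delta_jZ$.
Hence \eqref{eq:D} becomes
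\[
D=\bE\langle\nabla\varphi(X)-\xi_{N-1},V\rangle+\sum_{k<N}\bE\langle\eta_k,G_k\rangle+\sum_{j=0}^NT_j^{-1}\bE[(\Delta_jZ)R_j].
\]
By \eqref{eq:lin} and \eqref{eq:rem}, followed by the Cauchy--Schwarz inequality and \eqref{eq:Z},
\[
|D|\le2+C_\beta2^m\sum_j\frac{\epsilon_j}{\sigma_j}\|\Delta_jZ\|_{L^2}
\le2+C_\beta2^{m+q}\Big(\sum_{i\ge0}\frac{(i+10)\log^2(i+10)}{(1+i)^{2\beta}}\Big)^{1/2}.
\]
The series converges because $\beta>1$.
\end{proof}

\subsection{General case}

\begin{prop}[Stability and completeness of cascade weighting]\label{prop:main}
Let $q\ge0$ be the least integer with $4^q\ge d$.
The cascade weighting extends to a family of probability measures $(\mu_A)_{A\in\cC_d}$ that commutes with isometries of $\bR^d$ and has the following properties.
\begin{enumerate}
\item For all $\beta>1$, all $A,B\in\cC_d$ and all $\varphi$ with $\|\varphi\|_\beta<\infty$,
\[
\Big|\int\varphi\,d\mu_A-\int\varphi\,d\mu_B\Big|\le C_\beta\,d\,\|\varphi\|_\beta\,d_H(A,B).
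\]
For ridge functions, the factor $d$ can be replaced by $\sqrt d$.
\item The support of $\mu_A$ is $A$.
More precisely, $\mu_A(\{x:|x-a|\le r\})\ge c\,r^\gamma$ for $a\in A$ and $0<r\le1$, where $\gamma$ depends only on $d$, and $c>0$ only on $d$ and an upper bound for $\operatorname{diam}A$.
\end{enumerate}
If instead $n\ge2$ and $q\ge0$ is least with $4^q\ge\log n$, then (1) holds in every dimension for sets of at most $n$ points, with the factors $\log n$ and $\sqrt{\log n}$.
\end{prop}

\begin{proof}
Let $A$ and $B$ be finite.
Pair each point of either set with a nearest point of the other.
This gives lists $(a_i)$ and $(b_i)$ of length $\#A+\#B$ that enumerate $A$ and $B$, with $|a_i-b_i|\le d_H(A,B)$.
Integrate the bound of Lemma \ref{lem:der} along the segment joining the two lists, and let $N\to\infty$ using Lemma \ref{lem:limit}.
This proves (1) for finite sets.
It also proves the last statement, since there $\log(2n)\le2\cdot4^q$.

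For compact $A$, choose finite sets $A_j\to A$.
The measures $\mu_{A_j}$ are supported in a common ball, and by the finite case their integrals against each smooth compactly supported function converge.
So they converge weakly to a probability measure $\mu_A$ on $A$, which does not depend on the sequence.
Inequality (1) passes to the limit.
So does compatibility with isometries, which is evident in \eqref{eq:rec}.
Part (2) is proved in Appendix \ref{app:mass}.
\end{proof}

\begin{rmk}\normalfont
Let $A$ and $B$ lie in the unit ball and let $\epsilon=d_H(A,B)\in(0,1]$.
One set has a point at distance $\epsilon$ from the other.
A bump of radius $\epsilon$ and height $\epsilon^2$ at that point is bounded in $C^2$, and by (2) its two integrals differ by at least $c_d\,\epsilon^{\gamma+2}$.
Thus the inverse map $\mu_A\mapsto A$ is H\"older continuous.

In the other direction, mollifying a bounded $1$-Lipschitz function at scale $\epsilon$ and applying (1) bounds the Wasserstein distance $W_1(\mu_A,\mu_B)$ by $C_{d,\beta}\,\epsilon\log^\beta(e+1/\epsilon)$.
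The corresponding bound for boundary measures \cite{CCM} has order $\epsilon^{1/2}$.
\end{rmk}

\section{Optimality of cascade weighting}\label{sec:opt}

The two propositions of this section assume neither positivity, nor full support, nor any symmetry.
In particular they apply to the normalized weighting of magnitude theory.

\subsection{Dimension and cardinality}

\begin{prop}\label{prop:dim}
Let $n\ge2$.
Suppose that a normalized weighting on the subsets of the unit ball of $\bR^d$ with at most $n$ points satisfies
\[
\Big|\int\varphi\,d\nu_A-\int\varphi\,d\nu_B\Big|\le L\,\|\varphi\|_{C^2}\,d_H(A,B)
\]
for all smooth $\varphi$.
Then $L\ge c\min\{d,\log n\}$.
\end{prop}

The proof turns $\nu$ into a Lipschitz rule for choosing a nearly minimal entry of a vector.
Logarithmic lower bounds for such rules are known \cite{EMMZ}.
We include a short argument that allows negative weights.

\begin{proof}
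Singletons show that $L\ge c$, so we may assume that $\min\{d,\log n\}$ is large.
By Hoeffding's inequality for random sign vectors, there are unit vectors $x_0,\dots,x_M$ with
\[
|\langle x_i,x_j\rangle|\le\tfrac1{100}\ \ (i\ne j),\qquad(M+1)^2\le n,\qquad\log M\ge c\min\{d,\log n\}.
\]

\emph{The sets.}
For $y\in(-\infty,4]^M$ put $y_0=2$ and $u_i=y_i-\min_{0\le j\le M}y_j$.
Let $A(y)$ consist of the points
\[
p_{ij}=x_i+\min\{1-u_i,\,(2-u_j)_+\}\,(x_j-x_i)\qquad(0\le i,j\le M,\ u_i\le1).
\]
Consider another parameter $y'$, and put $\delta=\max_i|u_i-u_i'|\le2\|y-y'\|_\infty$.
If $u_i,u_i'\le1$, then $|p_{ij}-p_{ij}'|\le2\delta$.
If $u_i\le1<u_i'$, choose $k$ with $u_k'=0$.
Then both $p_{ij}$ and $p_{ki}'$ are within $2\delta$ of $x_i$.
By symmetry, $d_H(A(y),A(y'))\le8\|y-y'\|_\infty$.

\emph{The test functions.}
Let $\psi:\bR\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0.3]$ and to $1$ on $[0.4,\infty)$.
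Put $\psi_i(x)=\psi(\langle x,x_i\rangle)$.
On each segment $[x_i,x_j]$ we have $\sum_k\psi_k\ge1$.
If $|x|\le2$ and $m$ indices satisfy $\langle x,x_i\rangle\ge0.3$, then $0.3m\le2\sqrt{m+m^2/100}$, so $m\le80$.

Take a smooth $h\ge\frac12$ with $h(t)=t$ for $t\ge1$.
Take also a smooth radial cutoff $\chi$ that equals $1$ on the unit ball and vanishes for $|x|\ge2$.
The functions $\pi_i=\chi\psi_i/h(\sum_k\psi_k)$ sum to $1$ on $A(y)$, and $\|\sum_i\pm\pi_i\|_{C^2}\le C$ for every choice of signs.
If $u_i\ge2$, then $\pi_i$ vanishes on $A(y)$.
So the numbers $g_i(y)=\int\pi_i\,d\nu_{A(y)}$ satisfy
\[
\sum_{i=0}^Mg_i=1,\qquad g_i=0\ \text{ if }u_i\ge2,\qquad\sum_{i=0}^M|g_i(y)-g_i(y')|\le CL\|y-y'\|_\infty .
\]

\emph{The average.}
At almost every $y$, the last inequality gives $|\sum_{i,j\ge1}s_is_j\,\partial_jg_i|\le CL$ for all signs $s_i$.
Averaging over the signs gives $|\sum_{i\ge1}\partial_ig_i|\le CL$.

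Let the variables $4-y_i$, $1\le i\le M$, be independent and exponential with rate $\lambda=\frac18\log M$.
Since $g_i=0$ when $y_i=4$, integration by parts gives $\bE\,\partial_ig_i=-\lambda\,\bE g_i$.
Hence $\lambda(1-\bE g_0)\le CL$.
The function $g_0$ vanishes if some $y_i\le0$, and so $|g_0|\le CL$ everywhere.
All $y_i$ are positive with probability $(1-M^{-1/2})^M\le e^{-\sqrt M}$.
Therefore $\lambda\le CL(1+\lambda e^{-\sqrt M})\le CL$.
\end{proof}

\begin{rmk}\normalfont
The factor $\sqrt d$ for ridge functions is optimal among nonnegative weightings on $\cC_d$.
It is known that a map selecting a point from each nonempty compact convex subset of $\bR^d$ has Lipschitz constant at least $c\sqrt d$ \cite{PY}.
Suppose that the integrals of $\sin\langle u,x\rangle$ are $L$-Lipschitz for all unit vectors $u$.
For convex $K$ and $K'$, the points $b_t(K)=t^{-1}\int x\,d\nu_{tK}\in K$ satisfy
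\[
|b_t(K)-b_t(K')|\le L\,d_H(K,K')+O(t^2).
\]
A pointwise cluster point of $b_t$ as $t\to0$ is an $L$-Lipschitz selection, so $L\ge c\sqrt d$.
\end{rmk}

\subsection{Smoothness of test functions}

\begin{prop}\label{prop:smooth}
Let $d\ge2$ and $0<\beta\le1$.
For every normalized weighting on the finite subsets of the unit ball of $\bR^d$, there is a function $\varphi$ with $\|\varphi\|_\beta<\infty$ such that $A\mapsto\int\varphi\,d\nu_A$ is not Lipschitz.
\end{prop}

The proof is in Appendix \ref{app:smooth}.
Its idea is that points sliding along a finely sampled circle barely change the set, so a stable weighting must keep returning mass against the motion.
Nesting circles forces this at many scales at once.
A sequence of reflections keeps the speed of every point equal to $1$.

\section{A complete invariant of periodic time series}\label{sec:series}

Fix a lag $\tau>0$ and a dimension $d$.
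For a continuous periodic signal $\bs$, put
\[
E_k\bs(t)=\big(\bs(t),\bs(t+\tau),\dots,\bs(t+(k-1)\tau)\big),\qquad\Gamma(\bs)=E_d\bs(\bR).
\]
Let $\hat\bs=(s_1,\dots,s_L)$ be a recording at frequency $f$, where $f\tau$ is an integer.
Its embedding $\Gamma(\hat\bs)$ is the set of vectors $(s_k,s_{k+f\tau},\dots,s_{k+(d-1)f\tau})$ with $1\le k\le L-(d-1)f\tau$.
Following \cite{So}, we use integrals against a weighting of $\Gamma(\hat\bs)$ as features.

\begin{prop}[Stability of cascade integrals]\label{prop:stable}
Let $\bs$ be Lipschitz with period $T$.
Suppose that $|s_k-\bs(t_0+k/f)|\le\delta$ for all $k$, and that $L/f-(d-1)\tau\ge T$.
Then for every $\beta>1$,
\[
\Big|\int\varphi\,d\mu_{\Gamma(\hat\bs)}-\int\varphi\,d\mu_{\Gamma(\bs)}\Big|\le C_\beta\,d^{3/2}\,\|\varphi\|_\beta\,\big(\delta+f^{-1}\operatorname{Lip}\bs\big).
\]
For ridge functions, $d^{3/2}$ can be replaced by $d$.
\end{prop}

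\begin{proof}
The intervals of length $1/f$ centered at the starting times of the vectors in $\Gamma(\hat\bs)$ cover a full period.
Hence $d_H(\Gamma(\hat\bs),\Gamma(\bs))\le\sqrt d\,(\delta+f^{-1}\operatorname{Lip}\bs)$, and Proposition \ref{prop:main} applies.
\end{proof}

The bound involves neither the phase $t_0$ nor the length $L$.
The ridge case covers the real and imaginary parts of the Fourier features
\[
\Phi_{\bs}(\xi)=\int e^{-2\pi i\langle\xi,x\rangle}\,d\mu_{\Gamma(\bs)}(x).
\]
We now show that these recover the signal, although $\Gamma(\bs)$ carries no time parameter.
The genericity argument is the usual one for delay embeddings \cite{SYC}.
Overlapping delay coordinates are also used to identify dynamics in \cite{BMY}.

\begin{prop}[Completeness of cascade integrals]\label{prop:complete}
Let $d\ge3$, let $T>2\tau$ with $\tau/T$ irrational, and let $\bs_0$ be a $C^1$ function of period $T$.
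For Lebesgue-almost every real trigonometric polynomial $P$ of period $T$ and degree at most $3$, the signal $\bs=\bs_0+P$ has the following property.
If $\tilde\bs$ is continuous and periodic with least period greater than $2\tau$, and $\Phi_{\tilde\bs}=\Phi_{\bs}$ near the origin, then $\tilde\bs$ is a time shift of $\bs$.
\end{prop}

\begin{proof}
Write $\mathbb T=\bR/T\mathbb Z$.
For $t\ne t'$ in $\mathbb T$, the functionals $P\mapsto P(t+j\tau)-P(t'+j\tau)$, $j=0,1,2$, are linearly independent.
Indeed, $P$ can take arbitrary values at six distinct points, so a dependence would make a nonzero measure $\sum_jc_j\delta_{j\tau}$ invariant under translation by $t'-t$.
Then $t'-t$ would have finite order and be a nonzero integer multiple of $\tau$, which is impossible.

Thus $(P,t,t')\mapsto E_k\bs(t)-E_k\bs(t')$ is a $C^1$ submersion on $\{t\ne t'\}$ for $k=2,3$.
Its zero set has dimension $9-k$.
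Apply Sard's theorem to the projection of this zero set to the $7$-dimensional space of polynomials.
For almost every $P$, it shows that $E_3\bs$ is injective on $\mathbb T$, and that the pairs $t\ne t'$ with $E_2\bs(t)=E_2\bs(t')$ are isolated, hence countable.
Fix such a $P$.

Fourier transforms of compactly supported measures are analytic, so $\mu_{\Gamma(\tilde\bs)}=\mu_{\Gamma(\bs)}$.
Proposition \ref{prop:main}(2) gives $\Gamma(\tilde\bs)=\Gamma(\bs)$.
Projecting to three coordinates, we obtain a continuous surjection $h:\bR\to\mathbb T$ with $E_3\tilde\bs=E_3\bs\circ h$.
Comparison of overlapping coordinates gives
\[
E_2\bs(h(t+\tau))=E_2\bs(h(t)+\tau).
\]
So the continuous function $h(t+\tau)-h(t)-\tau$ takes countably many values, and is therefore constant.
It vanishes whenever $h(t)+\tau$ belongs to none of the countably many pairs above.
Hence it is zero.

Let $H:\bR\to\bR$ be a lift of $h$, and let $\tilde T$ be the least period of $\tilde\bs$.
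There are integers $k$ and $m$ with
\[
H(t+\tau)=H(t)+\tau+kT,\qquad H(t+\tilde T)=H(t)+mT .
\]
The asymptotic slope of $H$ is $\lambda=1+kT/\tau=mT/\tilde T$.
Since $\tau/T=m\tau/\tilde T-k$ is irrational, so is $\tau/\tilde T$.
The continuous function $H(t)-\lambda t$ has both periods $\tau$ and $\tilde T$, so it is constant.
Thus $\tilde\bs(t)=\bs(\lambda t+t_1)$ for some $t_1$.

The least period of $\bs$ is $T$, because $E_3\bs$ is injective on $\mathbb T$.
Therefore $|\tau/T+k|=\tau/\tilde T<\frac12$.
Since $0<\tau/T<\frac12$, this forces $k=0$ and $\lambda=1$.
\end{proof}

\section{Conclusion}

The square-root loss in earlier stability estimates comes from the particular weightings used.
A weighting can retain the whole set and still be Lipschitz, with optimal constant of order $\min\{d,\log n\}$, once the test functions are slightly smoother than $C^1$.
For periodic time series this gives invariants that are stable at a linear rate and generically complete.

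Some limitations remain.
The cascade weighting is defined by nested integrals, and this article gives neither a fast algorithm nor an experiment.
As with any estimate in Hausdorff distance, Proposition \ref{prop:stable} needs uniformly bounded noise.
Finally, the smoothness threshold is determined on the scale $\log^{-\beta}(1/t)$, but not for arbitrary moduli of continuity.

\appendix

\section{Proof of the mass bound}\label{app:mass}

\begin{proof}[Proof of Proposition \ref{prop:main}(2)]
Translate so that $a=0$, and let $\operatorname{diam}A\le D$.
Lower bounds on closed balls survive weak limits, so we may assume that $A$ has finitely many points, say $n$.
Put $\zeta=0$, fix $K\ge1$, and take $N>K$ so large that $T_N\log n\le T_K$.

For $k\ge1$ let $\bar z_k=S_k^{-1}\sum_{j<k}w_jz_j$.
Completing squares gives $\ell_k(i)=\ell_k^*-\frac12S_k|a_i-\bar z_k|^2$, where
\[
\ell_1^*=0,\qquad\ell_{k+1}^*=\ell_k^*-\frac{S_kw_k}{2S_{k+1}}|z_k-\bar z_k|^2 .
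\]
Start from $F_N\le\ell_N^*+T_N\log n$ and evaluate the Gaussian integrals in \eqref{eq:rec}.
With \eqref{eq:par2}, this gives
\[
F_k\le\ell_k^*+\frac d2\sum_{j=k}^{N-1}T_j\log\frac{S_{j+1}}{S_j}+T_N\log n\le\ell_k^*+CdT_k\qquad(1\le k\le K).
\]
Since $0\in A$, \eqref{eq:sandwich} gives $F_{k+1}\ge\ell_k^*-\frac12S_k|\bar z_k|^2-\frac12w_k|z_k|^2$.
Consequently, for $1\le k\le K$,
\begin{equation}\label{eq:Qlow}
|\bar z_k|\le r_k\quad\Longrightarrow\quad Q_k\ge e^{-Cd}\,(2\pi r_k^2)^{-d/2}e^{-|z_k|^2/(2r_k^2)} .
\end{equation}
The condition $|\bar z_{k+1}|\le r_{k+1}$ says that $z_k$ lies in a ball with center $-S_k\bar z_k/w_k$ and radius at least $r_k/2$.
If $|\bar z_k|\le r_k$, the center has norm at most $2r_k$.
So in that case the condition has conditional probability at least some $c_d>0$.

For the first step, Lemma \ref{lem:loc} shows that $|z_0|\le D+\sqrt{2d}$ with probability at least $\frac12$.
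Since $F_1\le CdT_1$, this forces $e^{-F_0/T_0}\ge c_{d,D}$.
Together with $F_1\ge-\frac12w_0|z_0|^2$, it shows that $|\bar z_1|=|z_0|\le r_1$ with probability at least $c_{d,D}$.
By induction, $|\bar z_K|\le r_K$ with probability at least $c_{d,D}\,c_d^K$.

On this event, \eqref{eq:Qlow} gives $|z_K|\le r_K$ with conditional probability at least some $c_d'>0$.
By Lemma \ref{lem:loc}, $|z_K-X|>Rr_K$ has conditional probability at most $d/R^2$.
Choosing $R^2=2d/c_d'$, we obtain
\[
\mathbb P\big(|X|\le(R+1)2^{-K}\big)\ge\tfrac12\,c_d'\,c_{d,D}\,c_d^K .
\]
Let $N\to\infty$.
Since $K$ is arbitrary and $R$ and $c_d$ depend only on $d$, the claim follows.
\end{proof}

\section{Proof of the smoothness threshold}\label{app:smooth}

Keeping gradients bounded while a gain accumulates over many scales is an idea familiar from laminate counterexamples to $L^1$ estimates \cite{CFM}.
The notation below is independent of Section \ref{sec:main}.

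\begin{proof}[Proof of Proposition \ref{prop:smooth}]
It suffices to treat $d=2$ and $\beta=1$.
Write $\omega=\omega_1$.
If the statement fails, the uniform boundedness principle gives a constant $L$ with
\begin{equation}\label{eq:assume}
\Big|\int\varphi\,d(\nu_A-\nu_B)\Big|\le L\,\|\varphi\|_1\,d_H(A,B)
\end{equation}
for all $\varphi$ and all finite $A,B$ in the unit disc.

\emph{Step 1: the sets.}
Put $\rho_0=\frac14$, $r_1=\frac18$, and for $k\ge1$,
\[
m_k=(k+2)^2,\qquad\rho_k=r_k/m_k,\qquad\delta_k=r_k/m_k^2,\qquad r_{k+1}=\delta_k/100 .
\]
Let $U_k$ consist of $m_k^2$ equally spaced unit vectors.
For a unit vector $v$, let $H_v=2vv^{\mathsf T}-\mathrm{Id}$ be the reflection that fixes $v$.

Fix $K$, and a parameter $b=(b_0,\dots,b_K)$ with $b_k\in[-\rho_k,\rho_k]^2$.
To each word $u\in U_1\times\dots\times U_k$ with $k\le K$ we attach an orthogonal matrix $R_u$ and a point $x_u$.
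Start with $R_\emptyset=\mathrm{Id}$ and $x_\emptyset=b_0$.
For $u$ of length $k-1$ and $v\in U_k$, put
\[
R_{uv}=H_vR_u,\qquad x_{uv}=x_u+r_kv+(R_{uv}-R_u)b_k .
\]
Let $A_k(b)$ be the set of the $x_u$ with $u$ of length $k$.
If the same vector $h$ is added to every $b_j$, the sum telescopes and $x_u$ moves by $R_uh$.

The vector $(H_v-\mathrm{Id})R_ub_k$ is perpendicular to $v$ and has norm at most $\sqrt8\rho_k$.
As a function of $v$ it is Lipschitz with constant $\sqrt8\rho_k\le r_k/2$.
Hence $r_k\le|x_{uv}-x_u|\le r_k+4\delta_k$.
Distinct children of $x_u$ are at least $2\delta_k$ apart, and consecutive children are at most $10\delta_k$ apart.
They wind once around $x_u$, so they lie within Hausdorff distance $C\delta_k$ of the circle with center $x_u$ and radius $r_k$.

All descendants of a point of level $k\ge1$ are within $\delta_k/25$ of it.
It follows that $A_k(b)$ is $2\delta_k$-separated, and that
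\begin{equation}\label{eq:sets}
d_H(A_K,A_k)\le\delta_k,\qquad d_H(A_K,\,A_{k-1}+r_kS^1)\le C\delta_k .
\end{equation}
All these sets lie in the unit disc.
Since $A_{k-1}$ does not depend on $b_k$, an arbitrary change of $b_k$ moves $A_K$ by at most $C\delta_k$.

\emph{Step 2: the test functions.}
Put $\gamma_0=0$ and $\gamma_k=\omega(\delta_k)$ for $k\ge1$.
Then $\gamma_k$ is comparable to $1/(k\log(k+1))$, so $\gamma_{k-1}\le C\gamma_k$ and $\sum_k\gamma_k=\infty$.
For a word $uv$ of length $k$, put $B_{uv}=\gamma_kR_{uv}-\gamma_{k-1}R_u$.
A reflection of the plane has trace zero, so
\begin{equation}\label{eq:trace}
\operatorname{tr}(B_{uv}^{\mathsf T}R_{uv})=2\gamma_k .
\end{equation}
Let $\chi$ be smooth, supported in the open unit disc, and equal to $1$ on the disc of radius $\frac12$.
For each of the two coordinate vectors $e$, define
\[
\varphi_k^{b,e}(x)=\sum_{u\text{ of length }k}\chi\Big(\frac{x-x_u}{\delta_k}\Big)\langle B_ue,\,x-x_u\rangle\qquad(1\le k\le K).
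\]
We omit the superscripts when they are fixed.
The summands have disjoint supports.
Thus $\varphi_k$ vanishes on $A_k$, and
\[
|\varphi_k|\le C\delta_k,\qquad|\nabla\varphi_k|\le C\gamma_k,\qquad|\nabla^2\varphi_k|\le C\gamma_k/\delta_k .
\]
We claim that
\begin{equation}\label{eq:testnorm}
\|\varphi_1+\dots+\varphi_J\|_1\le C\qquad(J\le K).
\end{equation}

First, $|\sum_{k=j}^J\nabla\varphi_k(x)|\le C\gamma_j$ for every $x$.
To see this, take the largest $k\in[j,J]$ such that $x$ is within $\delta_k$ of a point $x_u$ of level $k$; if there is none, the sum is zero.
The cutoff of every earlier ancestor of $x_u$ equals $1$ near $x$.
So the gradients of $\varphi_j,\dots,\varphi_{k-1}$ telescope to a vector of norm at most $\gamma_{k-1}+\gamma_{j-1}$, and the bound follows.

Next let $t=|x-y|>0$.
The levels with $\delta_k\le t$ contribute at most $C\omega(t)$ to the difference of the gradients at $x$ and $y$, by the bound just proved.
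By \eqref{eq:omega}, the other levels contribute at most
\[
C\sum_{\delta_k>t}\gamma_k\frac t{\delta_k}\le C\,\omega(t)\sum_{\delta_k>t}\frac{1+\log(\delta_k/t)}{\delta_k/t}\le C\,\omega(t).
\]
This proves \eqref{eq:testnorm}.
In particular $\|\varphi_k\|_1\le C$.

\emph{Step 3: the derivative is large everywhere.}
Put $\varphi^{b,e}=\sum_{k\le K}\varphi_k^{b,e}$ and $\Psi_e(b)=\int\varphi^{b,e}\,d\nu_{A_K(b)}$.
The points of $A_K(b)$ are uniformly separated, so \eqref{eq:assume} shows that their weights are Lipschitz in $b$.
Hence $\Psi_e$ is Lipschitz.

Let $b'=b+\epsilon(e,\dots,e)$, with $b$ interior and $\epsilon$ small.
Then
\[
\Psi_e(b')-\Psi_e(b)=\int(\varphi^{b',e}-\varphi^{b,e})\,d\nu_{A_K(b)}+\int\varphi^{b',e}\,d(\nu_{A_K(b')}-\nu_{A_K(b)}).
\]
Every point moves by exactly $|\epsilon|$, so the last term is at most $CL|\epsilon|$ in absolute value.
At a point of $A_K(b)$, the first integrand equals $-\epsilon\sum_u\langle B_ue,R_ue\rangle$, summed over the nonempty prefixes $u$ of its word.
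After adding the two choices of $e$, this is $-2\epsilon\sum_{k\le K}\gamma_k$ at every point, by \eqref{eq:trace}.
The total mass is $1$, so for almost every $b$,
\begin{equation}\label{eq:large}
\sum_e\sum_{j=0}^K\langle e,\nabla_{b_j}\Psi_e\rangle\le-2\sum_{k\le K}\gamma_k+CL .
\end{equation}

\emph{Step 4: its average is small.}
Since $\varphi_k$ vanishes on $A_k$, \eqref{eq:assume} and \eqref{eq:sets} give $|\int\varphi_k\,d\nu_{A_K}|\le CL\delta_k$.
In particular $|\Psi_e|\le CL$.

Now vary a single $b_j$ with $j\ge1$.
The terms of $\Psi_e$ with $k\ge j$ have total size at most $CL\delta_j$.
The function $\sum_{k<j}\varphi_k$ does not change, and $A_K$ moves by at most $C\delta_j$.
So $\Psi_e$ oscillates by at most $CL\delta_j$.

Average over $b$ uniformly in its box.
The mean of $\langle e,\nabla_{b_j}\Psi_e\rangle$ has absolute value at most $CL\delta_j/\rho_j=CL/m_j$ for $j\ge1$, and at most $CL$ for $j=0$.
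Since $\sum_j1/m_j<\infty$, \eqref{eq:large} gives $\sum_{k\le K}\gamma_k\le CL$ for every $K$.
This contradicts $\sum_k\gamma_k=\infty$.
\end{proof}

\end{document}
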